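\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm,algpseudocode,hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Fit}{\mathrm{Fit}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The Private Convex Hull:\\ Synthetic Control with Published Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A synthetic control is a convex combination of donors that reproduces the history of a target unit, and its weights are normally reported with the prediction. Without privacy, one exists exactly when the target lies in the convex hull of the donors. We determine what replaces the convex hull when the weights are published under $(\eps,\delta)$-differential privacy. For $n$ donors drawn from a bounded population and $\delta=o(1/n)$, the best achievable fit converges to the distance from the target to the population's \emph{expectile region} with odds $e^\eps$. This region does not grow with $n$. For integer $e^\eps$ it is, within a factor of two, the expected convex hull of the population mean and $e^\eps-1$ donors.

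We give an algorithm that attains the limit by naming a subset of the donors. Its rate of convergence is optimal up to a factor $\log^2 n$, jointly in $n$, the number of periods, $\eps=O(1)$ and $\delta\le n^{-2}$. For long panels and fixed $\eps$, the rate is $\tilde\Theta(n^{-1/3})$ under pure privacy and $\tilde\Theta(n^{-1/2})$ for polynomially small $\delta$. Finally, we find the limit for signed weights, and show that $\rho$-concentrated privacy acts like $\eps=2\sqrt{\rho\log n}$.
\end{abstract}

\section{Introduction}

Synthetic control predicts what would have happened to a treated unit by averaging untreated units, called donors \cite{AG03}. The weights are nonnegative, sum to one, and are chosen so that the average tracks the target before the intervention. Much of the method's appeal comes from these weights. A reader can see who the target is being compared with, and convexity rules out extrapolation \cite{Aba21}.

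When the donors are patients, the weights are sensitive: a large weight says that a patient's history resembles the target's. Rho, Cummings and Misra \cite{RCM23} introduced differentially private synthetic control for this setting. They stress that the regression is transposed, so that each coefficient belongs to one protected person. They privatize the coefficient vector, and point out that it can be released at no further cost in privacy.

Their released vector is a perturbed ridge solution. It need not be convex or satisfy the bound $\|f\|_1\le1$ that their model places on the true coefficients, and their error bound grows with the number of donors. This leaves a basic question. \emph{Which targets have a synthetic control, in the original convex sense, that can be published privately?} In most private estimation problems the cost of privacy vanishes as the sample grows. Here it does not, and we find its limit exactly.

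\subsection{Our Contributions}

Let $K_\Gamma(P)$ be the set of means obtained by reweighting the donor population $P$ by a function with values in $[1,\Gamma]$. We show that $K_{e^\eps}(P)$ is the private convex hull. No private algorithm fits the target better than the nearest point of this set, apart from a term $2n\delta$ (Theorem \ref{thm.limit}). One algorithm, which does not know $P$, approaches that fit for all populations and targets (Theorems \ref{thm.priv} and \ref{thm.acc}).

The impossibility proof is short. The difficulty in matching it is that a donor whose chance of selection varies by the full factor $e^\eps$ has no privacy budget left for influencing anyone else's weight. We therefore learn a selection rule from one half of the pool, and show that it balances the other half at a rate that does not depend on the length of the panel.

We also determine the optimal rate. With $T_0$ pre-intervention periods, $\eps=O(1)$, $\delta\le n^{-2}$ and $L=\log(1/\delta)\le\infty$, the minimax error in excess of the limit is, up to a factor $\log^2n$,
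\begin{equation}\label{eq.rate}
\cR=\frac1{\sqrt n}+\min\left\{\frac{T_0}{n\eps},\ \frac{\sqrt{T_0L}}{n\eps},\ \Big(\frac\eps n\Big)^{1/3},\ \frac{L^{1/4}}{\sqrt n}\right\}.
\end{equation}
The lower bound (Theorem \ref{thm.rate}) holds even for targets inside the private hull. For such targets in a low-rank factor model, our post-intervention prediction error tends to zero (Corollary \ref{cor.post}).

Section \ref{s.guidance} draws consequences for the choice of privacy parameters. A log-concave population with $q$ latent factors needs $\eps=\Omega(q)$ before a typical member has a publishable synthetic control. We also quantify two ways of reaching further: negative weights and concentrated privacy.

\subsection{Related Work}

\paragraph{Private Synthetic Control.} The closest work is \cite{RCM23}, which builds on robust synthetic control \cite{ASS18} and private empirical risk minimization \cite{CMS11}. We know of no earlier consistency result for published private weights, and no earlier lower bound on their fit.

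\paragraph{Outputs Indexed by Individuals.} Finding convex weights is a linear program with one column per person. Hsu et al.\ \cite{HRRU14} show that such programs cannot in general be solved privately when a column may change arbitrarily. For random columns, we identify which convex-combination programs can be solved. Private fair division also publishes an outcome for each person \cite{MS25,DlT26}. Lower bounds there use the randomness left in the data after the output is seen, as does our Lemma \ref{lem.root}. That pure privacy confines posteriors to a set with bounded likelihood ratios is well known, and is the basis of private information design \cite{SY22,PWXZ24}. Theorem \ref{thm.limit} rests on the same fact.

\paragraph{Expectiles.} Expectiles are due to Newey and Powell \cite{NP87}. Their representation by reweighting appears in \cite{BKMR14}, and multivariate expectile regions are studied in \cite{CO21}. The same reweightings model hidden selection bias \cite{AL13,YNBDT22}. There $\Gamma$ is an assumption about nature, whereas here it is a constraint on the analyst.

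\paragraph{Private Optimization.} Our learning step adapts recursive regularization \cite{AZ18,FSSSSW19}, which Arora et al.\ \cite{ABGGMU23} combined with privacy and random projection to find stationary points. Random projection under pure privacy appears in \cite{Nik23}. Lower bounds for stationary points do not apply to our problem, since published weights need not come from a dual solution. We use a new hard instance, analyzed by fingerprinting \cite{DSSUV15} with repeated records \cite{SU16}.

\section{Model and Preliminaries}

\subsection{Our Model}

The pre-intervention donor matrix $X$ has rows $x_1,\dots,x_n\in[-1,1]^{T_0}$, and the target is $y\in[-1,1]^{T_0}$. As in \cite{RCM23}, the target is not protected, and neighboring databases differ in one row of $X$. An algorithm outputs weights $f\in\R^n$. Except in Section \ref{s.signed} these are \emph{convex}: $f_i\ge0$ and $\sum_if_i=1$.

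For $a,b\in\R^d$, write $\ip ab=a^\top b/d$, and let $\|a\|=\|a\|_2/\sqrt d$ be the root mean square norm. Distances use this norm unless marked with a subscript $2$. Privacy must hold for all databases. For accuracy, the rows are i.i.d.\ from a population $P$, and we study
\[
\Fit(P,y)=\E\|X^\top f-y\|,
\]
where the expectation is over the donors and the algorithm. Throughout, $n\ge16$.

\subsection{Expectile Regions}

\begin{definition}
For $\Gamma\ge1$ and an integrable random vector $x\sim P$, let
\[
K_\Gamma(P)=\left\{\frac{\E[g(x)x]}{\E[g(x)]}:1\le g\le\Gamma\right\},\qquad D_\Gamma(P,y)=\dist(y,K_\Gamma(P)).
\]
\end{definition}

Allowing $g$ to be any $[1,\Gamma]$-valued random variable on the same space gives the same set, by conditioning on $x$. In particular, $K_\Gamma$ commutes with affine maps. It is compact and convex, being the perspective image of the compact convex set of pairs $(\E[gx],\E[g])$.

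Let $h(\theta)=\max_{a\in K_\Gamma(P)}\theta^\top a$ and $\psi_0(t)=t+(\Gamma-1)t_+$. Then $h(\theta)\le t$ if and only if $\max_g\E[g\cdot(\theta^\top x-t)]\le0$, and this maximum is $\E\psi_0(\theta^\top x-t)$. So $h(\theta)$ is the unique root $t$ of
\begin{equation}\label{eq.expectile}
\E\,\psi_0(\theta^\top x-t)=0,
\end{equation}
which is the expectile of $\theta^\top x$ at level $\Gamma/(1+\Gamma)$.

\begin{lemma}\label{lem.stable}
Let $\hat K$ be the region $K_\Gamma$ of the empirical law of $u_1,\dots,u_N$, where $\|u_i\|_2\le2$. Replacing one point moves $\hat K$ by at most $4\Gamma/N$ in Euclidean Hausdorff distance. If the points are i.i.d., the expected Hausdorff distance from $\hat K$ to the population region is at most $16\Gamma/\sqrt N$.
\end{lemma}
\begin{proof}
For the first claim, keep the same $g_i$ in $\sum_i g_iu_i/\sum_i g_i$. For the second, the left side of \eqref{eq.expectile} decreases in $t$ at rate at least one, so
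$|\hat h(\theta)-h(\theta)|\le|(\hat\E-\E)\psi_0(\theta^\top u-h(\theta))|$.
By symmetrization and contraction \cite{LT91}, with random signs $\sigma_i$, the expected supremum over $\|\theta\|_2\le1$ is at most
\[
4\Gamma\,\E\sup_{\|\theta\|_2\le1,\,|t|\le2}\Big|\frac1N\sum_i\sigma_i(\theta^\top u_i-t)\Big|\le\frac{16\Gamma}{\sqrt N}.\qedhere
\]
\end{proof}

\subsection{Differential Privacy}\label{s.dp}

An algorithm is $(\eps,\delta)$-differentially private \cite{DMNS06} if its outputs $f,f'$ on neighboring databases satisfy $\E H(f)\le e^\eps\E H(f')+\delta$ for every $[0,1]$-valued $H$. For databases differing in at most $b$ rows, this gives
\begin{equation}\label{eq.group}
\E H(f)\le e^{b\eps}\big(\E H(f')+b\delta\big).
\end{equation}
It is $\rho$-zCDP if the R\'enyi divergence of each order $\alpha>1$ between neighboring output laws is at most $\rho\alpha$. This implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-privacy for all $\delta\in(0,1)$ \cite{BS16}.

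Call a noise law $\Xi$ on $\R^k$ \emph{calibrated} to a guarantee if adding $\Delta\xi$, with $\xi\sim\Xi$, to any statistic of $\ell_2$ sensitivity $\Delta$ provides that guarantee. Write $\nu=\E\|\xi\|_2$. The density proportional to $e^{-\eps\|\xi\|_2}$ is calibrated to $(\eps,0)$-privacy and has $\nu=k/\eps$. The law $\mathcal N(0,I/(2\rho))$ is calibrated to $\rho$-zCDP \cite{BS16}. With $\rho=\eps^2/(4(L+\eps))$, it is therefore calibrated to $(\eps,\delta)$-privacy and has $\nu\le\sqrt{2k(L+\eps)}/\eps$.

\section{Private Synthetic Control with Convex Weights}

\subsection{DPSC via Donor Selection $DPSC_{sel}$}

Algorithm \ref{alg.sel} has two steps. The first learns a rule that scores a donor's history by a number in $[1,\Gamma]$. It applies output perturbation to the dual of the fitting problem, where each donor is an ordinary sample. The second applies randomized response \cite{War65} to the scores of donors who took no part in the first step. The rule uses the ramp function and its convex primitive
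\[
g(t)=\min\{\Gamma,\max\{1,1+\sqrt n\,t\}\},\qquad\psi(t)=\int_0^tg(s)\,ds.
\]

\begin{algorithm}[ht]
\caption{$DPSC_{sel}(X,y,\Gamma,p,k,\Xi)$}\label{alg.sel}
\begin{algorithmic}
\State Let $J=\lceil\log_2n\rceil$ and $N=\lfloor n/(2J+2)\rfloor$.
\State Fix disjoint sets $I_0,\dots,I_J$ of $N$ donors each, and let $I_*$ hold the rest.
\State Let $\Phi$ be the identity if $k=T_0$. Otherwise draw $\Phi\in\R^{k\times T_0}$ with i.i.d.\ $\mathcal N(0,1/k)$ entries.
\State Let $\tilde x_i=(x_i-y)/(2\sqrt{T_0})$, and let $u_i$ be the projection of $\Phi\tilde x_i$ onto $\{\|u\|_2\le2\}$.
\State \textbf{Step 1: Learn a selection rule}
\State Draw $\xi_0,\dots,\xi_J$ independently from $\Xi$.
\State Let $\hat K$ be the empirical region of $(u_i)_{i\in I_0}$. Set $r=\dist_2(0,\hat K)+\frac{4\Gamma}N(\xi_0)_1$ and $c_1=0$.
\For{$j=1,\dots,J$, with $\lambda_j=2^j/\sqrt n$,}
\State $\hat\theta_j=\argmin_{\|\theta\|_2\le1}\ \frac1N\sum_{i\in I_j}\psi(r-\theta^\top u_i)+\frac{\lambda_j}2\|\theta-c_j\|_2^2$
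\State $\theta_j=\hat\theta_j+\frac{4\Gamma}{N\lambda_j}\xi_j$ \ and \ $c_{j+1}=(c_j+\theta_j)/2$
\EndFor
\State \textbf{Step 2: Select donors}
\State Put each $i\in I_*$ into $S$ independently with probability $p\,g(r-\theta_J^\top u_i)$.
\State Output the uniform weights $f$ on $S$, or on all donors if $S$ is empty.
\end{algorithmic}
\end{algorithm}

The algorithm solves $O(\log n)$ convex programs, which we treat as solved exactly. To set its parameters, define
\[
\phi(k)=\frac{\sqrt{k\min(k,L)}}{n\eps},\qquad k_*=\max\Big\{(n\eps^2)^{2/3},\frac{n\eps^2}{\sqrt L}\Big\}.
\]
Then $\phi(k_*)=\eps/\sqrt{k_*}$, and \eqref{eq.rate} reads $\cR=n^{-1/2}+\phi(\min(T_0,k_*))$. The \emph{default parameters} are $\Gamma=e^\eps$, $p=1/(1+\Gamma)$, $k=\min(T_0,\lceil k_*\rceil)$, and the calibrated law from Section \ref{s.dp} with the smaller $\nu$. If $k_*<\log n$, the default is to skip both steps and weight all donors equally.

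\begin{theorem}\label{thm.priv}
With default parameters, $DPSC_{sel}$ is $(\eps,\delta)$-differentially private.
\end{theorem}

\begin{theorem}\label{thm.acc}
Let $0<\eps\le\bar\eps$ and $0\le\delta\le n^{-2}$. With default parameters, for every $P$ and $y$,
\[
\E\big(\|X^\top f-y\|-D_{e^\eps}(P,y)\big)_+\le C\,\cR\log^2n,
\]
where $C$ depends only on $\bar\eps$.
\end{theorem}

\subsection{Optimality}

The first lower bound holds for each population separately, even if the algorithm knows it. The second shows that the rate cannot be improved beyond logarithmic factors.

\begin{theorem}\label{thm.limit}
Every $(\eps,\delta)$-private algorithm with convex weights has $\Fit(P,y)\ge D_{e^\eps}(P,y)-2n\delta$ for all $P$ and $y$.
\end{theorem}

\begin{theorem}\label{thm.rate}
For each $\bar\eps$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $0<\eps\le\bar\eps$ and $0\le\delta\le n^{-2}$. For every $(\eps,\delta)$-private algorithm with convex weights, there are $P$ and $y\in K_{e^\eps}(P)$ with $\Fit(P,y)\ge c\,\cR$.
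\end{theorem}

Theorem \ref{thm.limit} and the case $\delta=0$ of Theorem \ref{thm.acc} together answer our question.

\begin{corollary}
Fix any $\eps>0$ and let $\delta=o(1/n)$. The best fit of $(\eps,\delta)$-private convex weights converges to $D_{e^\eps}(P,y)$ as $n\to\infty$, uniformly in $T_0$, $P$ and $y$. For fixed $P$ and $y$, it tends to zero if and only if $y\in K_{e^\eps}(P)$.
\end{corollary}

\begin{remark}
The limit comes from publishing the weights. Step 1 is private for every $\Gamma$. An analyst who wants only a prediction can take $\Gamma$ large, omit Step 2, and release noisy versions of the total score and the score-weighted sum over $I_*$.
\end{remark}

\subsection{Comparison with Perturbed Ridge Weights}

The prediction error bound for output perturbation in \cite[Section 5.1.1]{RCM23} has a privacy term of order $n/\eps$. Our bounds decrease with $n$, under the added assumption that donors are sampled from a population. The growth in \cite{RCM23} is attributed to the sensitivity example in their Section 4.1.1, which is no obstacle here because it concerns one estimator. Moreover, at the value $\lambda=2T_0$ used there, comparison with $f=0$ shows that the ridge solution has Euclidean norm at most one, so the sensitivity in that example cannot grow with $n$.

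\section{Privacy Guarantees of $DPSC_{sel}$}\label{s.privacy}

\begin{proof}[Proof of Theorem \ref{thm.priv}]
We show that the whole sequence $(\Phi,r,\theta_1,\dots,\theta_J,S)$ is private. Given the earlier entries, a donor affects the law of only one entry, so it suffices to check that entry.

A donor in $I_0$ changes $\dist_2(0,\hat K)$ by at most $4\Gamma/N$, by Lemma \ref{lem.stable}. A donor in $I_j$, $j\ge1$, changes the $j$-th objective by a $(4\Gamma/N)$-Lipschitz function, because each loss is $2\Gamma$-Lipschitz. The objective is $\lambda_j$-strongly convex, so its minimizer over the ball moves by at most $4\Gamma/(N\lambda_j)$. In both cases the noise is calibrated to this sensitivity.

A donor in $I_*$ affects only her own coin. Both of its outcomes have probability in $[\frac1{1+\Gamma},\frac\Gamma{1+\Gamma}]$, so their likelihood ratios are at most $\Gamma=e^\eps$.
\end{proof}

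\section{Accuracy Guarantees of $DPSC_{sel}$}

\subsection{Accuracy of the pre-intervention fit}

We prove a bound for general parameters, which Section \ref{s.zcdp} also uses.

\begin{proposition}\label{prop.general}
Let $\Gamma\ge1$ and $0<p\le1/\Gamma$, and suppose $k=T_0$ or $\log n\le k<T_0$. For an absolute constant $C$,
\[
\E\big(\|X^\top f-y\|-D_\Gamma(P,y)\big)_+\le C\left[\Gamma^2\log^2n\Big(\frac1{\sqrt n}+\frac\nu n\Big)+\frac1{\sqrt{pn}}+\mathbf 1_{k<T_0}\frac{\Gamma-1}{\sqrt k}\right].
\]
\end{proposition}

Let $x$ be a fresh donor, let $\tilde x$ and $u$ be its transforms, and write $\E_x$ for expectation over $x$ alone. For a weight function $w$ with values in $[1,\Gamma]$, put $u(w)=\E_x[wu]/\E_x[w]$, and define $\tilde x(w)$ and $x(w)$ in the same way. The learned rule is $\hat w=g(r-\theta_J^\top u)$.

We first show that Step 1 finds an almost stationary point of the population dual. Let $F(\theta)=\E_x\psi(r-\theta^\top u)$ on the unit ball and $F=\infty$ outside it. Define
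\[
\theta_j^*=\argmin_\theta F(\theta)+\tfrac{\lambda_j}2\|\theta-c_j\|_2^2,\qquad v_j=\lambda_j(c_j-\theta_j^*)\in\partial F(\theta_j^*),\qquad e_j=\lambda_j\|\theta_j-\theta_j^*\|_2.
\]

\begin{lemma}\label{lem.stat}
We have $\E e_j\le2\Gamma/\sqrt N+4\Gamma\nu/N$ and $\|v_J\|_2\le2/\sqrt n+\sum_{j<J}e_j$.
\end{lemma}
\begin{proof}
At $\theta_j^*$, the empirical minus the population loss gradient is a subgradient of the constrained empirical objective. By strong convexity, its norm is at least $\lambda_j\|\hat\theta_j-\theta_j^*\|_2$. The donors in $I_j$ are independent of $(\Phi,r,\theta_j^*)$, so this norm has expectation at most $2\Gamma/\sqrt N$. Adding the noise gives the first claim.

Next, $\|v_1\|_2\le\lambda_1=2/\sqrt n$, and the updates give
\[
v_{j+1}-v_j=\lambda_j(\theta_j-\theta_j^*)-2\lambda_j(\theta_{j+1}^*-\theta_j^*).
\]
Take the inner product with $v_{j+1}-v_j$. Since $\partial F$ is monotone, the last term contributes at most zero. Hence $\|v_{j+1}-v_j\|_2\le e_j$.
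\end{proof}

The next lemma converts stationarity into balance. The offset $r$ is what allows it to handle the normalization of the weights without losing a factor $\Gamma$ in the leading term.

\begin{lemma}\label{lem.primal}
Let $D_u=\min_w\|u(w)\|_2$. Then $\|u(\hat w)\|_2\le D_u+\eta_1$, where
\[
\eta_1=2\Gamma|r-D_u|+\Gamma^2/\sqrt n+2\|v_J\|_2+8e_J.
\]
\end{lemma}
\begin{proof}
Write $\theta=\theta_J^*$, $t=r-\theta^\top u$, $w^*=g(t)$ and $a=\E_x[w^*u]$. The inclusion $v_J\in\partial F(\theta)$ says that $a=\tau\theta-v_J$, where $\tau\ge0$, and $\tau=0$ unless $\|\theta\|_2=1$. Thus
\[
\|a\|_2\le\tau+\|v_J\|_2\le\theta^\top a+2\|v_J\|_2.
\]
For any $w\in[1,\Gamma]$ we have $(w-g(t))t\le\Gamma^2/\sqrt n$, since the left side is nonpositive unless $0<t<(\Gamma-1)/\sqrt n$. Applying this to the weight function $w$ that attains $D_u$,
\[
r\,\E_xw^*-\theta^\top a=\E_x[w^*t]\ge\E_x[wt]-\frac{\Gamma^2}{\sqrt n}\ge(r-D_u)\E_xw-\frac{\Gamma^2}{\sqrt n}.
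\]
Combining the two displays,
\[
\|a\|_2\le D_u\E_xw^*+2\Gamma|r-D_u|+\Gamma^2/\sqrt n+2\|v_J\|_2.
\]
Finally, $|\hat w-w^*|\le2\sqrt n\|\theta_J-\theta_J^*\|_2\le2e_J$, because $\lambda_J\ge\sqrt n$. Replacing $w^*$ by $\hat w$ therefore changes each of $\|a\|_2$ and $D_u\E_xw^*$ by at most $4e_J$. Divide by $\E_x\hat w\ge1$.
\end{proof}

To undo the projection we use the following fact. It combines the subgaussian increment bound of Liaw et al.\ with Talagrand's majorizing measure theorem.

\begin{lemma}[\cite{LMPV17}]\label{lem.lmpv}
Let $\Phi$ have $k$ rows of i.i.d.\ $\mathcal N(0,1/k)$ entries, and let $Y_a=\|\Phi a\|_2-\|a\|_2$. For every bounded set $K$,
$\E\sup_{a,b\in K}|Y_a-Y_b|\le Ck^{-1/2}\,\E\sup_{a\in K}\zeta^\top a$,
where $\zeta$ is standard Gaussian and $C$ is absolute.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop.general}]
Lemma \ref{lem.stable} gives $\E|r-D_u|\le16\Gamma/\sqrt N+4\Gamma\nu/N$. With Lemma \ref{lem.stat}, this yields $\E\eta_1\le C\Gamma^2\log^2n\,(n^{-1/2}+\nu/n)$.

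Let $K=\{\tilde x(w):1\le w\le\Gamma\}$, and define
\[
\eta_2=\Gamma\,\E_x(\|\Phi\tilde x\|_2-2)_+,\qquad\eta_3=\sup_{a,b\in K}|Y_a-Y_b|.
\]
Every $w$ satisfies $\|u(w)-\Phi\tilde x(w)\|_2\le\eta_2$. Lemma \ref{lem.primal} then gives $\|\Phi\tilde x(\hat w)\|_2\le\|\Phi\tilde x(w)\|_2+\eta_1+2\eta_2$ for every $w$. Since $\|x(w)-y\|=2\|\tilde x(w)\|_2$, we obtain
\[
\|x(\hat w)-y\|\le D_\Gamma(P,y)+2(\eta_1+2\eta_2+\eta_3).
\]
If $k=T_0$, then $\eta_2=\eta_3=0$. Otherwise, Gaussian concentration and $\|\tilde x\|_2\le1$ give $\E\eta_2\le\Gamma\int_1^\infty e^{-ks^2/2}ds\le\Gamma/\sqrt n$. Also, with $\bar a=\E_x\tilde x$,
\[
\zeta^\top(\tilde x(w)-\bar a)=\frac{\E_x[(w-1)\zeta^\top(\tilde x-\bar a)]}{\E_xw}\le(\Gamma-1)\,\E_x|\zeta^\top(\tilde x-\bar a)|.
\]
So $\E\sup_{a\in K}\zeta^\top a\le\Gamma-1$, and $\E\eta_3\le C(\Gamma-1)/\sqrt k$ by Lemma \ref{lem.lmpv}.

It remains to account for Step 2. Given Step 1 and the set $S$, the selected rows are i.i.d.\ with mean $x(\hat w)$. The conditional expectation of $\|X^\top f-x(\hat w)\|$ is therefore at most $2/\sqrt{|S|+1}$, a bound that also covers $S=\emptyset$. Given Step 1, $|S|$ is binomial with at least $n/2$ trials and success probability at least $p$, so
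\begin{equation}\label{eq.size}
\E\frac1{|S|+1}\le\frac2{pn}.
\end{equation}
Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.acc}]
Suppose $k_*\ge\log n$. Then $\nu/n\le C\phi(k)\le C'\cR$. If $k<T_0$, also $(\Gamma-1)/\sqrt k\le C\eps/\sqrt{k_*}=C\phi(k_*)\le C\cR$. Now apply Proposition \ref{prop.general}.

If $k_*<\log n$, then $n\eps^2\le\log^{3/2}n$. Every point of $K_\Gamma(P)$ is within $\Gamma-1\le C\eps$ of the population mean. Uniform weights thus have excess error at most $C\eps+n^{-1/2}\le C'n^{-1/2}\log n$.
\end{proof}

\subsection{Accuracy of post-intervention prediction}

We now take the signal-plus-noise model of \cite{RCM23}, with $T_1$ post-intervention periods. In this subsection and Appendix \ref{app.post}, $X=M+Z$ and $y=m+z$ cover all periods. The signal rows $M_i$ are i.i.d.\ from a law $Q$, and $m$ is fixed. The noise entries are i.i.d., independent of $M$, with mean zero and variance $\sigma^2$. Signals and observations lie in $[-1,1]$.

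We assume that the past signal determines the future one: $M_{i,post}=AM_{i,pre}$ and $m_{post}=Am_{pre}$, where $A$ has rank at most $q$ and $\|Av\|\le\kappa\|v\|$. Such an $A$ exists in any linear $q$-factor model whose pre-intervention factors have full rank.

Run $DPSC_{sel}$ on the pre-intervention data with $\delta=0$, and release $f$ together with
\[
\hat y=X_{post}^\top f+2\sqrt{T_1}\,\|f\|_\infty\,\xi,
\]
where $\xi\in\R^{T_1}$ has density proportional to $e^{-\eps_2\|\xi\|_2}$. By composition, the pair is $(\eps+\eps_2,0)$-private. The following is proved in Appendix \ref{app.post}. We do not claim that its exponents are optimal.

\begin{corollary}\label{cor.post}
Let $\eps\le\bar\eps$. If $m_{pre}\in K_{e^\eps}(Q_{pre})$, then with $C$ depending only on $\bar\eps$,
\[
\E\|\hat y-m_{post}\|\le C\kappa\left(\frac{\log n}{n^{1/6}}+\frac{\sqrt\sigma}{T_0^{1/4}}+\sigma\sqrt{\frac q{T_0}}\right)+\frac{C\sigma}{\sqrt n}+\frac{CT_1}{n\eps_2}.
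\]
Conversely, let $f$ be any $(\eps,\delta)$-private convex weights computed from the pre-intervention data. Any prediction equal to $X_{post}^\top f$ plus mean-zero noise has expected error at least $D_{e^\eps}(Q_{post},m_{post})-2n\delta$.
\end{corollary}

\section{Lower Bounds}

In this section $\Gamma=e^\eps$, and $f$ is the output of an arbitrary $(\eps,\delta)$-private algorithm.

\subsection{The limit}

\begin{lemma}\label{lem.label}
Let $(s_i,x_i)$ be i.i.d.\ pairs, and let $f\in[0,1]^n$ be computed from the $x_i$. Define $w(s)=\sum_i\E[f_i\mid s_i=s]$. Then
\[
w(s)\le\Gamma w(s')+n\delta\ \text{ for all }s,s',\qquad\E\sum_if_i\varphi(s_i)=\E[w(s_1)\varphi(s_1)]\ \text{ for integrable }\varphi.
\]
If the labels $s_i$ have law $Q$ on $[-1,1]^d$, then $\E\sum_if_is_i$ is within $2n\delta$ of $(\E\|f\|_1)\,K_\Gamma(Q)$.
\end{lemma}
\begin{proof}
Fix the rows other than $i$ and apply privacy to $H(f)=f_i$. Average over those rows and over the two conditional laws of $x_i$, and sum over $i$. This gives the inequality. The identity follows by conditioning the $i$-th term on $s_i$.

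Let $w_0=\min(w,\Gamma\inf w)$, so that $0\le w-w_0\le n\delta$. As $w_0$ takes values in $[\inf w,\Gamma\inf w]$, there is $a\in K_\Gamma(Q)$ with $\E[w_0(s_1)s_1]=\E[w_0(s_1)]\,a$. (If $\inf w=0$, any $a$ will do.) Hence
\[
\E\sum_if_is_i-(\E\|f\|_1)\,a=\E\big[(w-w_0)(s_1)\,(s_1-a)\big],
\]
which has norm at most $2n\delta$.
\end{proof}

Theorem \ref{thm.limit} follows by taking $s_i=x_i$ and using $\E\|X^\top f-y\|\ge\|\E X^\top f-y\|$.

\subsection{Dependence on $n$}

A central curator could try to correlate the weights so that their fluctuations cancel. On the boundary of the private hull, no privacy budget remains for this. In the following example a non-private analyst fits exactly, except with probability $2^{1-n}$.

\begin{lemma}\label{lem.root}
Let $P$ be uniform on $\{\pm\mathbf1\}$, let $\tau=(\Gamma-1)/(\Gamma+1)$, and let $y=\tau\mathbf1\in K_\Gamma(P)$. Then
\[
\Fit(P,y)\ge\frac2{1+\Gamma}\Big(\frac1{256\sqrt n}-\frac{n\delta}2\Big).
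\]
\end{lemma}
\begin{proof}
Identify the rows with signs and put $R=\sum_if_i(x_i-\tau)$, so that $\Fit=\E|R|$. Let $\chi(t)$ be $\frac12-\frac{\sqrt n}4t$, clipped to $[0,1]$.

Fix the rows other than $i$. Let $\E_\pm$ denote expectation when $x_i=\pm1$, and let $R_\pm$ be the corresponding residuals as functions of $f$, so that $R_-=R_+-2f_i$. Using $1+\tau=\Gamma(1-\tau)$, and then privacy for $H(f)=f_i\chi(R_-)$,
\[
\E[f_i(x_i-\tau)\chi(R)]=\tfrac{1-\tau}2\big(\E_+[f_i\chi(R_+)]-\Gamma\,\E_-[f_i\chi(R_-)]\big)\le\tfrac{1-\tau}2\big(\E_+[f_i(\chi(R_+)-\chi(R_-))]+\delta\big).
\]
Averaging over the other rows and summing over $i$ gives
\[
\E|R|\ge-\E[R\chi(R)]\ge(1-\tau)\Big(\E V-\frac{n\delta}2\Big),\qquad V=\sum_{i:x_i=1}f_i\big(\chi(R-2f_i)-\chi(R)\big)\ge0.
\]
We may assume $\E|R|\le1/(2\sqrt n)$, so that $|R|\le n^{-1/2}$ with probability at least $1/2$. On this event, the donors with $x_i=1$ have total weight $(1+\tau+R)/2\ge1/4$. Those among them with $f_i\ge1/(8n)$ carry weight at least $1/8$, and each has $\chi(R-2f_i)-\chi(R)\ge1/(16\sqrt n)$. Thus $\E V\ge1/(256\sqrt n)$.
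\end{proof}

\subsection{Dependence on $T_0$ and $\delta$}

For the second term of $\cR$, we hide a few groups of identical donors in a symmetric population. Privacy forces the algorithm to give these donors some weight. To fit the target it must offset them with the other donors, and the offset would reveal their records. Constants below depend only on $\bar\eps$. Let $c_0=e^{-2\bar\eps}/72$.

\begin{lemma}\label{lem.dim}
Let $n$ be large enough, $\eps\le\bar\eps$ and $\delta\le n^{-2}$. Let $k$ be an integer with $c_0^{-2}\le k\le\min(T_0,k_*)$ and $\phi(k)\ge n^{-1/2}$. Then some $P$ has $0\in K_\Gamma(P)$ and $\Fit(P,0)\ge c\,\phi(k)$.
\end{lemma}
\begin{proof}
We may take $T_0=k$: repeating each coordinate $\lfloor T_0/k\rfloor$ times and padding with zeros shrinks norms by a factor of at most $\sqrt2$.

\emph{Parameters.} Set
\[
\ell=\min(c_0^2k,L)\ge1,\qquad t=\sqrt{\ell/k},\qquad G=\lfloor c_0/t\rfloor\ge1,\qquad b=\frac\ell{4\eps},\qquad\alpha=\frac{\beta Gb}n.
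\]
Since $L\ge2\log n$ and $k/\eps\ge n\phi(k)\ge\sqrt n$, we have $b\ge c\log n$. Choose the constant $\beta\in(0,1)$ so that $(e\beta)^b\le n^{-2}$. The definitions and $k\le k_*$ give
\[
\beta c_0^2\phi(k)/8\le\alpha\le c_0\phi(k)\le c_0\eps/\sqrt k\le1/2.
\]

\emph{The population.} Draw $\mu$ uniformly from $[-1,1]^k$. Given $\mu$, draw $v_1,\dots,v_G\in\{\pm1\}^k$ independently, each with independent coordinates and mean $\mu$. With probability $1-\alpha$, a donor has label $0$ and is uniform on $\{\pm1\}^k$. Otherwise she has a uniform label $j\in[G]$ and equals $v_j$. For $\|\theta\|_2=1$, Khintchine's inequality gives $\E|\theta^\top x|\ge1/\sqrt3$ under the uniform law. So under this population,
\[
\E\psi_0(\theta^\top x)\ge-\alpha\sqrt k+\frac{\eps}{4\sqrt3}\ge0.
\]
By \eqref{eq.expectile}, $h(\theta)\ge0$ for all $\theta$, and hence $0\in K_\Gamma(P)$ for every choice of $v$.

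From now on, expectations include $\mu$ and $v$. It suffices to show that $\E\|X^\top f\|\ge c\alpha$, and we may assume that $\E\|X^\top f\|\le\alpha$. Write
\[
X^\top f=U+\sum_{j=1}^GW_jv_j,
\]
where $W_j$ is the total weight on label $j$, and $U$ is the contribution of label $0$.

\emph{The hidden groups receive weight.} Apply Lemma \ref{lem.label} conditionally on $(\mu,v)$. Since $w$ averages to one, $\E[W_j\mid\mu,v]=w(j)\alpha/G$ with $1/(2\Gamma)\le w(j)\le2\Gamma$. In particular, $\E\|U\|\le3\Gamma\alpha$. Each $\ip{v_j}\mu$ has mean $1/3$ and variance at most $1/k$, so
\begin{equation}\label{eq.signal}
\E\sum_jW_j\ip{v_j}\mu\ge\alpha\Big(\frac1{6\Gamma}-\frac{2\Gamma}{\sqrt k}\Big)\ge\frac\alpha{12\Gamma}.
\end{equation}

\emph{The other donors cannot offset them.} Given $v$, the vector $U$ is independent of $\mu$, and $\E[\mu\mid v]=\sum_jv_j/(G+2)$ by Laplace's rule of succession. Therefore
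\begin{equation}\label{eq.finger}
2\,\E\ip U\mu=\sum_j\E\ip U{v_j-\mu}.
\end{equation}
Fix $j$. The number of donors with label $j$ is binomial with mean $\beta b$, so it exceeds $b$ with probability at most $(e\beta)^b\le n^{-2}$. Condition on labels for which it does not, on $\mu$, and on all rows with other labels. Then $U$ is a fixed function of $f$. Let $U'$ be its value when the algorithm is run with the rows of label $j$ set to zero. Under this conditioning, $U'$ is independent of $v_j$.

Put $H(U,v)=(-\ip U{v-\mu}-t\|U\|)_+\in[0,2]$. By Hoeffding's inequality and $kt^2=\ell\ge1$,
\[
\E H(U',v_j)\le\E\|U'\|\int_t^\infty e^{-ks^2/2}ds\le te^{-\ell/2}\,\E\|U'\|.
\]
Apply \eqref{eq.group} for each fixed $v_j$, once to $H/2$ and once to the norm. As $2b\eps=\ell/2$,
\[
\E H(U,v_j)\le e^{b\eps}\Big(te^{-\ell/2}e^{b\eps}\big(\E\|U\|+b\delta\big)+2b\delta\Big)\le t\,\E\|U\|+3be^{b\eps}\delta.
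\]
Here $e^{b\eps}\delta\le\delta^{3/4}\le n^{-3/2}$. Removing the conditioning,
\[
\E\ip U{v_j-\mu}\ge-2t\,\E\|U\|-3bn^{-3/2}-2n^{-2}.
\]
Insert this in \eqref{eq.finger}. Using $Gt\le c_0$, $\E\|U\|\le3\Gamma\alpha$ and $b\ge1$, we get
$\E\ip U\mu\ge-\alpha/(24\Gamma)-3\alpha/(\beta\sqrt n)$. With \eqref{eq.signal},
\[
\E\|X^\top f\|\ge\E\ip{X^\top f}\mu\ge\alpha\Big(\frac1{24\Gamma}-\frac3{\beta\sqrt n}\Big)\ge c\alpha.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.rate}]
Let $k'=\min(T_0,k_*)$ and $C_1=2/\sqrt{c_0}$. If $\phi(k')\le C_1/\sqrt n$, then Lemma \ref{lem.root} suffices. Otherwise, the bound $\phi(k')^2\le\phi(k')\eps/\sqrt{k'}\le\sqrt{k'}/n$ shows that $k'\ge C_1^4$. Then $k=\lfloor k'\rfloor$ has $\phi(k)\ge\phi(k')/2$ and meets the hypotheses of Lemma \ref{lem.dim}.
\end{proof}

\section{Guidance for Choosing Privacy Parameters}\label{s.guidance}

\subsection{Effect of $\eps$}

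For a Gaussian population, \eqref{eq.expectile} shows that $K_\Gamma$ is the ellipsoid of Mahalanobis radius $\varrho$, where $\varrho=(\Gamma-1)\E(\zeta-\varrho)_+$ and $\zeta\sim\mathcal N(0,1)$. (When $\delta=0$, the proof of Theorem \ref{thm.limit} needs only integrability.) At $\eps=1$ the radius is about $0.40$. Radii $1$, $2$ and $3$ require $\eps\approx2.6$, $5.5$ and $9.0$.

For general populations, an unlimited private pool reaches about as far as $e^\eps$ public donors. With many factors, this excludes almost everyone.

\begin{proposition}\label{prop.size}
Let $P$ have mean zero.
\begin{enumerate}
\item[(a)] Suppose $e^\eps=N+1$ for an integer $N\ge1$. Let $H_N$ be the expected convex hull of $0$ and $N$ donors, that is, the convex set with support function $\E\max(0,\theta^\top x_1,\dots,\theta^\top x_N)$. Then $\frac12H_N\subseteq K_{e^\eps}(P)\subseteq H_N$.
\item[(b)] Suppose $P$ has a log-concave density on a $q$-dimensional subspace and $2\le\eps\le q$. A target drawn from $P$ lies in $K_{e^\eps}(P)$ with probability at most $(C\eps/q)^{q/2}$, where $C$ is absolute.
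\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $Y_i=\theta^\top x_i$. Equation \eqref{eq.expectile} reads $h=N\,\E(Y_1-h)_+$, so $h\ge0$ is a threshold of the prophet inequality, and we follow its proof \cite{SC84}. The maximum is at most $h+\sum_i(Y_i-h)_+$, which has mean $2h$. It is at least the first $Y_i$ that exceeds $h$, taken as $0$ if there is none. If $\pi$ is the probability that there is none, this variable has mean at least $(1-\pi)h+\pi N\,\E(Y_1-h)_+=h$.

(b) Identify the subspace with $\R^q$, and let $\Sigma$ be the covariance. A normalized weight has mean one and is at most $e^\eps$, so its $L_{\eps/(\eps-1)}$ norm is at most $e$. By H\"older's inequality, $K_{e^\eps}(P)\subseteq eZ_\eps$, where $Z_\eps$ has support function $(\E|\theta^\top x|^\eps)^{1/\eps}$. Paouris's bound \cite{Pao06} gives $\mathrm{vol}(Z_\eps)\le(C\eps/q)^{q/2}\sqrt{\det\Sigma}$ for $2\le\eps\le q$. The slicing theorem \cite{KL25} bounds the density by $C^q/\sqrt{\det\Sigma}$. Multiply the two bounds.
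\end{proof}

\subsection{Effect of negative weights}\label{s.signed}

The same region governs signed weights. The proof of the next result is in Appendix \ref{app.signed}.

\begin{theorem}\label{thm.signed}
Fix $T_0$, $\eps>0$ and a nonempty compact convex set $\Lambda\subset[0,\infty)^2$, and let $\delta=o(1/n)$. Require $(\|f_+\|_1,\|f_-\|_1)\in\Lambda$. With $K=K_{e^\eps}(P)$, the best private fit converges to the distance from $y$ to $\bigcup_{(a,b)\in\Lambda}(aK-bK)$. An algorithm that does not know $P$ attains this limit.
\end{theorem}

Under the constraint $\|f\|_1\le1$ from the model of \cite{RCM23}, the reachable targets are thus exactly $\mathrm{conv}(K\cup-K)$. If the weights sum to one, $\|f\|_1\le B$, and $P$ is symmetric about its mean, they form the dilation of $K$ by $B$ about that mean. Privacy can therefore force extrapolation for a target well inside the donors' convex hull.

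\subsection{Effect of concentrated privacy}\label{s.zcdp}

Concentrated privacy allows large likelihood ratios on rare events. An algorithm that selects very few donors can use this, so more donors do enlarge the reachable region, though slowly. The proof is in Appendix \ref{app.zcdp}.

\begin{theorem}\label{thm.zcdp}
Fix $\rho>0$ and $\eta\in(0,1)$, and let $\Gamma_\pm=\exp\big((1\pm\eta)\,2\sqrt{\rho\log n}\big)$. Every $\rho$-zCDP algorithm with convex weights has $\Fit(P,y)\ge D_{\Gamma_+}(P,y)-o(1)$. For large $n$, a $\rho$-zCDP instance of $DPSC_{sel}$ has $\Fit(P,y)\le D_{\Gamma_-}(P,y)+o(1)$. Both $o(1)$ terms are uniform in $T_0$, $P$ and $y$.
\end{theorem}

\section{Conclusion}

When synthetic control weights are published privately, the convex hull of the donors shrinks to an expectile region of their population. Adding donors speeds convergence to this region, at the rate \eqref{eq.rate}, but does not enlarge it. An analyst with an atypical target must accept a larger $\eps$, extrapolate, adopt a weaker privacy notion, or keep the weights secret. We leave open the $\log^2n$ gap in the rate, its sharp dependence on large $\eps$, and the analogous characterization for a fixed donor pool that is not a random sample.

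\begin{thebibliography}{99}\small
\bibitem{AG03} A.~Abadie and J.~Gardeazabal. The economic costs of conflict: a case study of the Basque Country. \emph{American Economic Review}, 2003.
\bibitem{Aba21} A.~Abadie. Using synthetic controls: feasibility, data requirements, and methodological aspects. \emph{Journal of Economic Literature}, 2021.
\bibitem{RCM23} S.~Rho, R.~Cummings, and V.~Misra. Differentially private synthetic control. arXiv:2303.14084, 2023.
\bibitem{ASS18} M.~Amjad, D.~Shah, and D.~Shen. Robust synthetic control. \emph{JMLR}, 2018.
\bibitem{CMS11} K.~Chaudhuri, C.~Monteleoni, and A.~Sarwate. Differentially private empirical risk minimization. \emph{JMLR}, 2011.
\bibitem{HRRU14} J.~Hsu, A.~Roth, T.~Roughgarden, and J.~Ullman. Privately solving linear programs. \emph{ICALP}, 2014.
\bibitem{MS25} P.~Manurangsi and W.~Suksompong. Differentially private fair division. \emph{Artificial Intelligence}, 2025.
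\bibitem{DlT26} M.~Dupr\'e la Tour. Differentially private multicolor discrepancy and fair division of indivisible goods. arXiv:2609.15372, 2026.
\bibitem{SY22} I.~Schmutte and N.~Yoder. Information design for differential privacy. \emph{EC}, 2022.
\bibitem{PWXZ24} Y.~Pan, Z.~S.~Wu, H.~Xu, and S.~Zheng. Differentially private Bayesian persuasion. arXiv:2402.15872, 2024.
\bibitem{NP87} W.~Newey and J.~Powell. Asymmetric least squares estimation and testing. \emph{Econometrica}, 1987.
\bibitem{BKMR14} F.~Bellini, B.~Klar, A.~M\"uller, and E.~Rosazza Gianin. Generalized quantiles as risk measures. \emph{Insurance: Mathematics and Economics}, 2014.
\bibitem{CO21} I.~Cascos and M.~Ochoa. Expectile depth: theory and computation for bivariate datasets. \emph{Journal of Multivariate Analysis}, 2021.
\bibitem{AL13} P.~Aronow and D.~Lee. Interval estimation of population means under unknown but bounded probabilities of sample selection. \emph{Biometrika}, 2013.
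\bibitem{YNBDT22} S.~Yadlowsky, H.~Namkoong, S.~Basu, J.~Duchi, and L.~Tian. Bounds on the conditional and average treatment effect with unobserved confounding factors. \emph{Annals of Statistics}, 2022.
\bibitem{AZ18} Z.~Allen-Zhu. How to make the gradients small stochastically. \emph{NeurIPS}, 2018.
\bibitem{FSSSSW19} D.~Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan, and B.~Woodworth. The complexity of making the gradient small in stochastic convex optimization. \emph{COLT}, 2019.
\bibitem{ABGGMU23} R.~Arora, R.~Bassily, T.~Gonz\'alez, C.~Guzm\'an, M.~Menart, and E.~Ullah. Faster rates of convergence to stationary points in differentially private optimization. \emph{ICML}, 2023.
\bibitem{Nik23} A.~Nikolov. Private query release via the Johnson--Lindenstrauss transform. \emph{SODA}, 2023.
\bibitem{DSSUV15} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan. Robust traceability from trace amounts. \emph{FOCS}, 2015.
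\bibitem{SU16} T.~Steinke and J.~Ullman. Between pure and approximate differential privacy. \emph{Journal of Privacy and Confidentiality}, 2016.
\bibitem{LT91} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{BS16} M.~Bun and T.~Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. \emph{TCC}, 2016.
\bibitem{War65} S.~Warner. Randomized response: a survey technique for eliminating evasive answer bias. \emph{JASA}, 1965.
\bibitem{LMPV17} C.~Liaw, A.~Mehrabian, Y.~Plan, and R.~Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. \emph{Geometric Aspects of Functional Analysis}, 2017.
\bibitem{SC84} E.~Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. \emph{Annals of Probability}, 1984.
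\bibitem{Pao06} G.~Paouris. Concentration of mass on convex bodies. \emph{GAFA}, 2006. For log-concave measures, see Chapter 5 of S.~Brazitikos, A.~Giannopoulos, P.~Valettas, and B.-H.~Vritsiou, \emph{Geometry of Isotropic Convex Bodies}, AMS, 2014.
\bibitem{KL25} B.~Klartag and J.~Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{GAFA}, 2025.
\bibitem{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\end{thebibliography}

\appendix
\section{Omitted Proofs}

\subsection{Proof of Corollary \ref{cor.post}}\label{app.post}

Let $\Gamma=e^\eps$, let $P$ be the law of a noisy pre-intervention row, and put $\hat x=X_{pre}^\top f$. A weight function of the signal is independent of the noise, so $m_{pre}\in K_\Gamma(P)$. Hence $D_\Gamma(P,y_{pre})\le\|z_{pre}\|$. Theorem \ref{thm.acc}, applied conditionally on $z$, gives
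\[
\E\big(\|\hat x-y_{pre}\|-\|z_{pre}\|\big)_+\le Cn^{-1/3}\log^2n.
\]
Given $z$, Lemma \ref{lem.label} with labels $(M_i,Z_i)$ has $w\le\Gamma$. So for $\varphi\ge0$,
\begin{equation}\label{eq.dom}
\E\sum_if_i\,\varphi(M_i,Z_i,z)\le\Gamma\,\E\varphi(M_1,Z_1,z).
\end{equation}
In particular, $\E\ip{\hat x-m_{pre}}{z_{pre}}\le\Gamma\,\E|\ip{x_1-m_{pre}}{z_{pre}}|\le2\Gamma\sigma/\sqrt{T_0}$. Now use
\[
\|\hat x-m_{pre}\|^2=\|\hat x-y_{pre}\|^2-\|z_{pre}\|^2+2\ip{\hat x-m_{pre}}{z_{pre}}.
\]
Both norms on the right are at most $2$, so $\E\|\hat x-m_{pre}\|^2\le C(n^{-1/3}\log^2n+\sigma/\sqrt{T_0})$. Next,
\[
X_{post}^\top f-m_{post}=A(\hat x-m_{pre})-AZ_{pre}^\top f+Z_{post}^\top f.
\]
The first term has norm at most $\kappa\|\hat x-m_{pre}\|$. By \eqref{eq.dom}, the second has expected norm at most $\Gamma\,\E\|AZ_{1,pre}\|\le\Gamma\kappa\sigma\sqrt{q/T_0}$. By \eqref{eq.size}, $\E\|f\|_2^2=\E\|f\|_\infty\le C/n$. As $Z_{post}$ is independent of $f$, the third term contributes $C\sigma/\sqrt n$. The added noise contributes $2T_1\E\|f\|_\infty/\eps_2$.

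For the converse, the prediction has mean $\E\sum_if_iM_{i,post}$. Apply Lemma \ref{lem.label} with $s_i=M_{i,post}$, and then Jensen's inequality. \qed

\subsection{Proof of Theorem \ref{thm.signed}}\label{app.signed}

Let $\Lambda\subseteq[0,B]^2$ with $B>0$. By convexity, $(a,b)=(\E\|f_+\|_1,\E\|f_-\|_1)$ lies in $\Lambda$. Lemma \ref{lem.label}, applied to $f_+/B$ and $f_-/B$, puts $\E X^\top f$ within $4Bn\delta$ of $aK-bK$. This proves the lower bound.

For the upper bound, split the donors into thirds, and let $\hat K$ be the empirical region of the first third. Take a $1/n$-net of $\Lambda\times[-1,1]^{2T_0}$ of size $n^{O(T_0)}$, and give its points the score
\[
\|ay_+-by_--y\|+a\,\dist(y_+,\hat K)+b\,\dist(y_-,\hat K).
\]
By Lemma \ref{lem.stable}, the score has sensitivity $O(1/n)$, and its uniform distance from the population score, with $K$ in place of $\hat K$, has expectation $O(n^{-1/2})$. The least population score on the net is at most the claimed distance plus $O(1/n)$. The $\eps$-private exponential mechanism \cite{MT07} thus returns a point whose expected population score is at most that distance plus $o(1)$.

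Run $DPSC_{sel}$ with $\delta=0$ on the other two thirds, with targets $y_+$ and $y_-$, and multiply the outputs by $a$ and $-b$. Each donor is used once, so the result is $(\eps,0)$-private. By Theorem \ref{thm.acc} and the triangle inequality, its fit is at most the expected population score plus $o(1)$. \qed

\subsection{Proof of Theorem \ref{thm.zcdp}}\label{app.zcdp}

For the lower bound, convert to $(\eps,\delta)$-privacy with $\delta=n^{-1-\eta}$. Then $\eps=\rho+2\sqrt{(1+\eta)\rho\log n}\le\log\Gamma_+$ for large $n$, and Theorem \ref{thm.limit} applies.

For the upper bound, take $\Gamma=\Gamma_-=n^{o(1)}$, $p=n^{\eta-1}$, $k=\min(T_0,n)$ and $\Xi=\mathcal N(0,I/(2\rho))$. For large $n$ we have $\Gamma p\le1/2$, and Proposition \ref{prop.general} bounds the excess error by $n^{-1/2+o(1)}+O(n^{-\eta/2})$.

As in Section \ref{s.privacy}, it remains to check the privacy of one coin. Let $R$ be the likelihood ratio of $\mathrm{Bernoulli}(a)$ to $\mathrm{Bernoulli}(b)$, where $a,b\in[p,\Gamma p]$. Then $R\in[1/\Gamma,\Gamma]$. Under the second law, $\E R=1$ and $\E(R-1)^2=(a-b)^2/(b(1-b))\le2\Gamma^2p$. For $\alpha>1$, Taylor's theorem and $|\alpha-2|\le\alpha$ give
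\[
\E R^\alpha\le1+\alpha(\alpha-1)\,p\,\Gamma^{\alpha+2}.
\]
We need this to be at most $e^{\rho\alpha(\alpha-1)}$. Since $e^s\ge1+\frac\eta2se^{(1-\eta/2)s}$ for $s\ge0$, it suffices that
\[
p\,\Gamma^3\exp\big((\alpha-1)\log\Gamma-(1-\tfrac\eta2)\rho(\alpha-1)^2\big)\le\eta\rho/2.
\]
The exponent is at most $\frac{\log^2\Gamma}{4\rho(1-\eta/2)}=\frac{(1-\eta)^2}{1-\eta/2}\log n$, and $\frac{(1-\eta)^2}{1-\eta/2}<1-\eta$. So the left side tends to zero uniformly in $\alpha$. \qed

\end{document}
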